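\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Hyp}[1]{\ensuremath{(\mathrm{H}_{#1})}}

\title{A sharp stability condition for implicit residual networks\\ with dense weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auto-regressive forecast applies the same $K$ residual blocks over and over, and it is useless once its state diverges. Migus, Salomon and Gallinari ruled out divergence for implicit ReLU blocks with triangular weights and a negative diagonal. We remove the triangular structure. Each weight matrix is split into a diagonal damping and a dense coupling $E_k$, and we prove stability whenever $\sum_k\norm{E_k}_p^p<1$ for some $p\in[1,\infty)$. This holds for every step size and every continuous nondecreasing activation vanishing at the origin. For ReLU, we obtain exponential convergence and an explicit stability constant that depends on neither the width, the horizon nor the step size. The condition is sharp for every $K$ and $p$. In particular, in width $M$, the constraint $\norm{W_k+\lambda I}_2\le r$ guarantees stability if and only if $r<\lambda/\sqrt{\min(K,M)}$. The endpoint $p=\infty$ covers non-periodic weights and contains the triangular theorem.
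\end{abstract}

\section{Introduction and motivation}

A learned solver for a time-dependent PDE is trained on a short time window and then composed with itself many times. Nothing in the training controls these compositions, so one looks for constraints on the weights that do. Such constraints should exclude as few networks as possible.

Reading a residual network as a numerical scheme \citep{haber2017} has led to semi-implicit and implicit architectures \citep{haber2019,reshniak2021} and to non-expansive layers of gradient type \citep{sherry2023}. For forecasting, \citet{migus2023} studied the recursion $x_{n+1}=x_n+\relu(W_nx_{n+1}+b_n)$. They proved that it is bounded when the $W_n$ are upper triangular with diagonal in $[-1,0)$. As specified in their appendix, the weights and biases are bounded and the diagonal stays away from zero. More recently, \citet{kinch2026} obtained energy estimates for a finite element architecture, and \citet{gu2026} bounded general explicit residual networks by envelopes that grow with the depth.

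For dense weights, two kinds of guarantees are available in neighboring models. The first concerns a single matrix. It includes the well-posedness of equilibrium layers \citep{elghaoui2021,winston2020}, diagonal stability \citep{forti1995}, copositivity for symmetric threshold networks \citep{hahnloser2003}, and contraction conditions \citep{davydov2025,gokhale2026}. Stable blocks, however, may form an unstable stack. The second kind asks for one norm or Lyapunov function that serves all the blocks, as for asynchronous iterations \citep{chazan1969} and positive switched systems \citep{aleksandrov2017}. The usual choice is a weighted maximum norm, which leads to conditions on row sums such as that of \citet{wersing2001}. These force the entries of a dense $M\times M$ coupling to be of order $1/M$, far below the usual scale $1/\sqrt M$. Periodicity can also be exploited by averaging, but this requires a short period; see \citet{mallik2026} for linear systems.

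We use the periodicity of the forecast without any restriction on the step size. Our main result states that $K$ blocks are stable as soon as the $p$-th powers of their coupling norms add up to less than one, and that no weaker condition on these norms suffices. For $p=2$, this admits dense non-symmetric couplings with entries of order $1/\sqrt{KM}$. We also show that no criterion valid for arbitrary switching can give this result. The proof follows the increments of the state over one period, one neuron at a time.

To our knowledge, the condition for $K\ge2$ and finite $p$, its sharpness, and the accompanying width-free estimate are new. The endpoint $p=\infty$ and the symmetric one-block case adapt the classical arguments cited above. We include them to recover the triangular theorem and to identify further cases where our hypothesis is necessary.

\section{Method}

We consider the implicit ResNet
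\begin{equation}\label{eq:net}
x_{n+1}=x_n+h\,\sigma(W_nx_{n+1}+b_n),\qquad x_n\in\R^M,\quad n\ge0,
\end{equation}
with step size $h>0$. Throughout, $\sigma:\R\to\R$ is continuous and nondecreasing, and $\sigma(0)=0$. This covers ReLU, leaky ReLU, ELU and $\tanh$. The activation, inequalities, suprema and the positive part $v_+$ act on vectors entrywise. The network has \emph{$K$ blocks} if $(W_n,b_n)$ is $K$-periodic. The latent forecast of \citet{migus2023} has $K$ blocks, $\sigma=\relu$ and $h=1$.

\subsection{Implicit ResNet stability analysis}

\begin{definition}[Unconditional stability]
The network is unconditionally stable if, for every $h>0$, each layer has a solution for every input and every trajectory $(x_n)_{n\ge0}$ is bounded.
\end{definition}

Choose diagonal matrices $D$ and $\Lambda_n$ with positive diagonals, and define the couplings $E_n$ by
\begin{equation}\label{eq:split}
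W_n=D\Lambda_n(E_n-I)D^{-1}.
\end{equation}
This does not restrict $W_n$. The matrix $D$ fixes the units of the neurons, and $\Lambda_n$ holds their damping rates.

\begin{definition}[Gain]
For $p\in[1,\infty]$, the gain of layer $n$ is the operator norm $r_n:=\norm{E_n}_p$. When $\sigma=\relu$, we use instead the smaller quantity
\[
r_n:=\max\{\norm{(E_nv)_+}_p:\ v\ge0,\ \norm v_p=1\}.
\]
\end{definition}

We work under one of the following hypotheses, for some choice of $D$ and $\Lambda_n$.
\begin{description}
\item[\Hyp{p}] Here $1\le p<\infty$, the network has $K$ blocks, $\Lambda_n$ is $K$-periodic, and
\[
\rho:=\big(r_0^p+\dots+r_{K-1}^p\big)^{1/p}<1 .
\]
\item[\Hyp{\infty}] Here $p=\infty$, the sequences $(E_n)$ and $(\Lambda_n^{-1}b_n)$ are bounded, and $\rho:=\sup_nr_n<1$.
\end{description}
The initial residual is measured by
\[
c_n:=\Lambda_n^{-1}D^{-1}(W_nx_0+b_n),\qquad R:=\norm[\big]{\sup\nolimits_n(c_n)_+}_p .
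\]
Under \Hyp{p}, let $\lambda_-$ and $\lambda_+$ be the smallest and the largest diagonal entries among the $\Lambda_k$. Set $\kappa:=\lambda_+/\lambda_-$ and $\theta:=h\lambda_-/(1+h\lambda_-)$.

\begin{theorem}[Stability theorem]\label{thm:main}
Under \Hyp{p} or \Hyp{\infty}, the network is unconditionally stable. If $\sigma=\relu$, every trajectory converges to a limit $x_\infty$ and satisfies, for all $n$ and $h$,
\begin{equation}\label{eq:bound}
\norm{D^{-1}(x_n-x_0)}_p\le CR,\qquad
C:=\begin{cases}
2p\,\kappa^{p-1}\Big(\dfrac{2K}{1-\rho}\Big)^p&\text{under }\Hyp{p},\\[2mm]
1/(1-\rho)&\text{under }\Hyp{\infty}.
\end{cases}
\end{equation}
For $\sigma=\relu$ and under \Hyp{p}, we also have
\begin{equation}\label{eq:rate}
\norm{D^{-1}(x_\infty-x_n)}_p\le CR\,\exp\big(-\theta\lfloor n/K\rfloor/C\big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The solution of a layer is unique when $\norm{E_n}_p<1$, and otherwise the theorem applies to every choice of solutions. Without biases, \eqref{eq:bound} gives $\norm{x_n}_p\le C'\norm{x_0}_p$ with $C'$ independent of $n$ and $h$. This is the stability in norm used by \citet{migus2023}, on an infinite horizon. With biases, an additive term is unavoidable, as $x_0=0$ shows.

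The next result is a converse in three settings. We write $W^\#$ for the matrix $W$ with its negative off-diagonal entries replaced by zero.

\begin{theorem}[Sharpness theorem]\label{thm:sharp}
Let $\sigma=\relu$.
\begin{enumerate}
\item[(a)] Let $1\le p<\infty$ and let $\gamma_0,\dots,\gamma_{K-1}\ge0$ satisfy $\sum_k\gamma_k^p\ge1$, with at most $M$ of them nonzero. There is a $K$-block network with $\norm{W_k+I}_p\le\gamma_k$ that has an unbounded trajectory for every $h>0$.
\item[(b)] Let $\mathcal W$ be a nonempty bounded set of matrices, closed under $W\mapsto W^\#$. Either all networks with weights in $\mathcal W$ and bounded biases satisfy \Hyp{\infty}, or one of them has an unbounded trajectory for every small $h$.
\item[(c)] Let $K=1$ and let $W_0$ be symmetric. Either \Hyp{2} holds, or some bias gives an unbounded trajectory for every small $h$.
\end{enumerate}
In all these divergent examples, every layer has a unique solution.
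\end{theorem}

\begin{corollary}[Exact threshold]\label{cor:ball}
Let $1\le p<\infty$, $\lambda>0$ and $r\ge0$. All $K$-block networks of width $M$ with $\norm{W_k+\lambda I}_p\le r$ for every $k$ are unconditionally stable if and only if
\[
r<\lambda\,\min(K,M)^{-1/p}.
\]
The threshold is the same when only ReLU networks are considered.
\end{corollary}

Both statements are proved in Appendix~\ref{app:sharp}.

\subsection{Implementation}

\paragraph{Constraint on the weights}
Fix $\rho_0\in(0,1)$. Take as parameters the positive diagonals $D$ and $\Lambda_k$ together with free matrices $G_k$, and use \eqref{eq:split} with
\[
E_k=\rho_0\,G_k\Big/\max\Big\{1,\Big(\sum\nolimits_j\norm{G_j}_2^2\Big)^{1/2}\Big\}.
\]
Then \Hyp{2} holds at every stage of training. The constraint amounts to one spectral normalization shared by the $K$ blocks.

\paragraph{Solving a layer}
The iteration of Lemma~\ref{lem:exist} treats the damping implicitly and the coupling explicitly. With the parameters above, it contracts by a factor of at most $\rho_0$ for every $h$. For ReLU, one iteration costs a single matrix-vector product.

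\section{Examples}

\paragraph{Triangular weights}
Let the $W_n=(w_n^{(i,j)})$ be upper triangular with negative diagonal, and suppose that
\[
|w_n^{(i,j)}|\le Q\,|w_n^{(i,i)}|\quad(j>i),\qquad |b_n^{(i)}|\le Q\,|w_n^{(i,i)}|
\]
for some $Q$. The assumptions of \citet{migus2023} imply this. Take $\Lambda_n=\diag(|w_n^{(i,i)}|)$ and $D=\diag(\varepsilon,\varepsilon^2,\dots,\varepsilon^M)$ with $0<\varepsilon<1$. Then $E_n$ is strictly upper triangular, and its entry $(i,j)$ has modulus at most $Q\varepsilon^{j-i}$. Hence $\norm{E_n}_\infty\le Q\varepsilon/(1-\varepsilon)$, and \Hyp{\infty} holds with $\rho$ as small as we wish. The triangular theorem is thus a special case of Theorem~\ref{thm:main}. Its diagonal entries may even be unbounded or tend to zero.

\paragraph{Baseline criteria}
Hypothesis \Hyp{\infty} contains the conditions on weighted row sums, but it misses most dense couplings. Let $W_k=-I+rS_k/\sqrt M$, where the $S_k$ are Hadamard matrices with at least $M/2$ positive entries in each row, for instance row permutations of Sylvester's matrix. Then \Hyp{2} holds for $r<1/\sqrt K$, whatever the width. On the other hand, \Hyp{\infty} would imply $W_k^\#D\one<0$. Looking at the smallest entry of $D\one$, some row of $W_k^\#$ would have a negative sum, which forces $r(M/2-1)<\sqrt M$.

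For one block, \Hyp{2} contains diagonal stability. Indeed, if $D^{-1}W_0D$ has a negative definite symmetric part, then $\norm{I+D^{-1}W_0D/\lambda}_2<1$ for large $\lambda$. For several blocks, a diagonal stability certificate common to all the $W_k$ is not sufficient. When $K,M\ge2$, Corollary~\ref{cor:ball} gives divergent networks with $\norm{W_k+I}_2\le1/\sqrt2$, for which every $W_k+W_k^\top$ is negative definite.

\paragraph{Role of the schedule}
One might expect a better common Lyapunov function to explain \Hyp{2}. The following result, proved in Appendix~\ref{app:schedule}, excludes this.

\begin{proposition}[Dependence on the schedule]\label{prop:schedule}
For every $\varepsilon\in(0,1/2]$, there are two ReLU blocks with $D=I$, zero biases and $\norm{E_0}_2,\norm{E_1}_2\le\varepsilon$, and an integer $N$, with the following property. Alternating the two blocks gives an unconditionally stable network. Repeating $N$ copies of the first block followed by one copy of the second gives, for $h=1$, an exponentially growing trajectory.
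\end{proposition}

Thus no criterion that depends only on the set of blocks contains \Hyp{2}, even if the threshold $1$ is replaced by a smaller positive constant.

\paragraph{Discussion}
Our condition is exact for the classes of weights in Theorem~\ref{thm:sharp}, but an individual network may be stable without satisfying it. Stability also says nothing about accuracy. Under \Hyp{p}, the proof shows that $x_{n+K}-x_n\to0$ for every activation, so the forecast cannot carry a traveling wave forever. For ReLU this is a feature of the architecture: trajectories of \eqref{eq:net} are nondecreasing, so any bounded one converges. This is consistent with the error plateau reported by \citet{migus2023}.

\section{Conclusion}

We replaced the triangular constraint on implicit ResNets by a budget $\sum_kr_k^p<1$ shared among dense blocks. The budget is optimal, and it does not depend on the width, the step size or the choice of monotone activation. For ReLU it comes with explicit bounds. The results are theoretical, and the effect of the larger set of weights on training remains to be measured. It would also be useful to find a comparable guarantee for architectures that can sustain oscillations.

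\appendix

\section{Details on the stability analysis}\label{app:main}

\subsection{Definitions and notations}

We write $\norm\cdot$ for $\norm\cdot_p$ and $v^{(i)}$ for the $i$-th entry of $v$. The diagonal entries of $D$ and $\Lambda_n$ are $d^{(i)}$ and $\lambda_n^{(i)}$. Set
\[
z_n:=D^{-1}(x_n-x_0),\qquad u_n:=E_nz_{n+1}+c_n,\qquad
\phi_n^{(i)}(s):=h\,\sigma(d^{(i)}\lambda_n^{(i)}s)/d^{(i)}.
\]
Then $z_0=0$ and $W_nx_{n+1}+b_n=D\Lambda_n(u_n-z_{n+1})$, so \eqref{eq:net} becomes
\begin{equation}\label{eq:scalar}
z_{n+1}^{(i)}=z_n^{(i)}+\phi_n^{(i)}\big(u_n^{(i)}-z_{n+1}^{(i)}\big).
\end{equation}
For $z,u\in\R$, the function $\zeta\mapsto\zeta-z-\phi_n^{(i)}(u-\zeta)$ is a strictly increasing bijection of $\R$. Call its zero $J_n^{(i)}(z,u)$. The function is nonincreasing in $z$ and in $u$, so $J_n^{(i)}$ is nondecreasing in both arguments. Moreover,
\[
J_n^{(i)}(z+\ell,u+\ell)=J_n^{(i)}(z,u)+\ell\quad(\ell\in\R),\qquad J_n^{(i)}(z,z)=z .
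\]
It follows that $J_n^{(i)}(z,u)$ lies between $z$ and $u$ and is $1$-Lipschitz in $u$. Collecting the coordinates, \eqref{eq:scalar} reads
\begin{equation}\label{eq:J}
z_{n+1}=J_n(z_n,u_n).
\end{equation}
For ReLU, we have explicitly
\begin{equation}\label{eq:Jrelu}
J_n(z,u)=z+\Theta_n(u-z)_+,\qquad\Theta_n:=h\Lambda_n(I+h\Lambda_n)^{-1}.
\end{equation}
Under \Hyp{p}, we extend $J_n$ and $r_n$ periodically to $n\in\Z$, and we define the increments over one period
\[
s_n:=z_{n+1}-z_{n+1-K},\qquad g_n:=u_n-u_{n-K},\qquad
\Delta_t:=z_{(t+1)K}-z_{tK}=s_{(t+1)K-1}.
\]
The values of $z_n$ and $u_n$ for $n<0$ will be chosen in each proof. We often use the inequality
\begin{equation}\label{eq:max}
\norm[\big]{\max\nolimits_k|v_k|}^p\le\sum\nolimits_k\norm{v_k}^p .
\end{equation}

\subsection{Existence of the layers}

\begin{lemma}[Solvability]\label{lem:exist}
If $r_n<1$, layer $n$ has a solution for every input and every $h$. It has exactly one if $\norm{E_n}_p<1$, or if $\sigma=\relu$ and $\norm{E_n}_p\le1$.
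\end{lemma}

\begin{proof}
The solutions $z_{n+1}$ are the fixed points of $v\mapsto J_n(z_n,E_nv+c_n)$. This map has Lipschitz constant at most $\norm{E_n}_p$. For ReLU the constant is at most $\norm{\Theta_n}_p\norm{E_n}_p$, and $\norm{\Theta_n}_p<1$. Banach's theorem gives the second assertion, and also the first one unless $\sigma=\relu$.

For ReLU, put $e=E_nz_n+c_n-z_n$. By \eqref{eq:Jrelu}, the increment $z_{n+1}-z_n$ must be a fixed point of $v\mapsto\Theta_n(E_nv+e)_+$. This continuous map sends the compact convex set $\{v\ge0:\norm v\le\norm e/(1-r_n)\}$ into itself, so Brouwer's theorem applies.
\end{proof}

\subsection{An inequality for the increments}

The next lemma is the main step. It treats $(u_n)$ as an arbitrary input. The idea of deriving norm estimates from monotonicity and translation invariance comes from \citet{crandalltartar}, and the truncations $(s-\ell)_+$ are those of the entropy inequalities for monotone schemes \citep{crandallmajda}.

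\begin{lemma}[Increment inequality]\label{lem:inc}
Let $1\le p<\infty$ and let $J_n$ be $K$-periodic. Suppose that $(z_n)_{n\in\Z}$ and $(u_n)_{n\in\Z}$ satisfy \eqref{eq:J} and are constant for $n$ near $-\infty$. Then, for every $N\in\Z$,
\begin{equation}\label{eq:inc}
\sum_{j\ge0}\norm{(s_{N-jK})_+}^p\le\sum_{n\le N}\norm{(g_n)_+}^p,
\qquad
\sum_{j\ge0}\norm{s_{N-jK}}^p\le\sum_{n\le N}\norm{g_n}^p .
\end{equation}
\end{lemma}

\begin{proof}
Both sides are sums over the coordinates, so we may take $M=1$. For integers $t\le0$, let $I_t$ be the set of the $K$ integers in $(N+(t-1)K,\,N+tK]$, and put
\[
X_t:=z_{N+1+tK},\quad U_t:=(u_n)_{n\in I_t},\quad
S_t:=X_t-X_{t-1}=s_{N+tK},\quad G_t:=\max_{n\in I_t}(g_n)_+ .
\]
By periodicity, $X_t=F(X_{t-1},U_t)$ for a map $F$ that does not depend on $t$. This map is nondecreasing in all its arguments and satisfies $F(X+\ell,U+\ell\one)=F(X,U)+\ell$. We also have $U_t\le U_{t-1}+G_t\one$.

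Fix $\ell\ge0$. The set $\{t\le0:S_t>\ell\}$ is finite. Let $\{t_0,\dots,t_1\}$ be one of its maximal intervals, so that $X_{t_0-1}\le X_{t_0-2}+\ell$. Put $P_t:=\sum_{j=t_0}^t\max(\ell,G_j)$. We claim that
\[
X_t\le X_{t_0-1}+P_t\qquad(t_0-1\le t\le t_1).
\]
This is trivial for $t=t_0-1$. If it holds for $t-1$, then
\[
X_{t-1}\le X_{t_0-2}+\ell+P_{t-1}\le X_{t_0-2}+P_t,\qquad U_t\le U_{t_0-1}+P_t\one .
\]
Hence $X_t\le F(X_{t_0-2},U_{t_0-1})+P_t=X_{t_0-1}+P_t$, which proves the claim.

At $t=t_1$, the claim reads $\sum_{t=t_0}^{t_1}(S_t-\ell)\le\sum_{t=t_0}^{t_1}(G_t-\ell)_+$. Summing over the maximal intervals gives
\[
\sum_{t\le0}(S_t-\ell)_+\le\sum_{t\le0}(G_t-\ell)_+\qquad\text{for all }\ell\ge0 .
\]
For $p=1$, take $\ell=0$. For $p>1$, integrate using $(s_+)^p=p(p-1)\int_0^\infty(s-\ell)_+\ell^{p-2}\,d\ell$. In both cases,
\[
\sum_{t\le0}\big((S_t)_+\big)^p\le\sum_{t\le0}G_t^p\le\sum_{n\le N}\big((g_n)_+\big)^p ,
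\]
which is the first inequality. The same argument applies to $(-z_n,-u_n)$ and the maps $(z,u)\mapsto-J_n(-z,-u)$. Adding the two results gives the second inequality.
\end{proof}

We now close the feedback loop by a small-gain argument.

\begin{lemma}[Closed loop]\label{lem:loop}
Assume \Hyp{p} and the hypotheses of Lemma~\ref{lem:inc}, and let $e_n\ge0$. Suppose either that $\norm{g_n}\le r_n\norm{s_n}+e_n$ for all $n\in\Z$, or that $s_n\ge0$ and $\norm{(g_n)_+}\le r_n\norm{s_n}+e_n$ for all $n\in\Z$. Then, for every residue $k$ modulo $K$,
\[
\sum_{n\equiv k}\norm{s_n}^p\le(1-\rho)^{-p}\sum_{n\in\Z}e_n^p .
\]
\end{lemma}

\begin{proof}
Fix $N$ and let $A:=\max_k\big(\sum_{n\le N,\,n\equiv k}\norm{s_n}^p\big)^{1/p}$, which is finite. Grouping the indices by residue gives $\sum_{n\le N}r_n^p\norm{s_n}^p\le\rho^pA^p$. Apply \eqref{eq:inc} at the largest index $n\le N$ of each residue class. By Minkowski's inequality, $A\le\rho A+(\sum_ne_n^p)^{1/p}$. It remains to let $N\to\infty$.
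\end{proof}

\subsection{Proof of Theorem \ref{thm:main} under \Hyp{\infty}}

In this subsection and the next two, the layers are solvable by Lemma~\ref{lem:exist}, and we fix any trajectory.

The sequence $c_n=(E_n-I)D^{-1}x_0+D^{-1}\Lambda_n^{-1}b_n$ is bounded. Since each $z_{n+1}^{(i)}$ lies between $z_n^{(i)}$ and $u_n^{(i)}$,
\[
\norm{z_{n+1}}\le\max\{\norm{z_n},\ \rho\norm{z_{n+1}}+\beta\},\qquad\beta:=\sup\nolimits_n\norm{c_n},
\]
when $r_n=\norm{E_n}_\infty$. For ReLU, we have $0\le z_{n+1}\le\max\{z_n,(E_nz_{n+1})_++(c_n)_+\}$, so the same inequality holds with the one-sided gain and $\beta:=R$. By induction, $\norm{z_n}\le\beta/(1-\rho)$. A bounded ReLU trajectory converges because it is nondecreasing. \qed

\subsection{Proof of Theorem \ref{thm:main} under \Hyp{p}, for ReLU}

The diagonal entries of the $\Theta_n$ lie in $[\theta,\bar\theta]$, where $\bar\theta:=h\lambda_+/(1+h\lambda_+)\le\kappa\theta$. Put
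\[
C_0:=C/(2p)\ge1,\qquad y:=\max\nolimits_k(c_k)_+,\qquad T_t:=\sum\nolimits_{j\ge t}\norm{\Delta_j}^p .
\]
Note that $R=\norm y$.

\paragraph{Step 1: an artificial past}
To obtain a constant independent of $h$, we let the input rise slowly before time $0$. Let $L:=\lceil1/(K\bar\theta)\rceil$, and define the diagonal matrix $\Pi$ and the vector $a$ by
\[
\Pi:=\prod_{k=0}^{K-1}(I-\Theta_k),\qquad a:=(I+\Pi+\dots+\Pi^{L-1})^{-1}y .
\]
By Bernoulli's inequality, the diagonal entries of $\Pi^j$ are at least $1-jK\bar\theta$. Since $(L-1)K\bar\theta\le1$, those of $\sum_{j<L}\Pi^j$ are at least $L/2$. Hence $0\le a\le2y/L$.

Let $n_0:=-(L-1)K$ and $\xi:=y-La$. Set
\[
z_n:=\xi\quad(n\le n_0),\qquad u_n:=\xi+(L+\lfloor n/K\rfloor)_+\,a\quad(n<0),
\]
and define $z_n$ for $n_0<n\le0$ by \eqref{eq:J}. We check that this past ends at $z_0=0$. For $1\le j\le L$, let $\eta_j:=\xi+ja-z_{n_0+(j-1)K}$. Then $\eta_1=a$. For $j<L$, the input equals $\xi+ja$ throughout the $j$-th period after $n_0$, so \eqref{eq:Jrelu} gives $\eta_{j+1}=\Pi\eta_j+a\ge0$. Therefore $\eta_L=y$, that is, $z_0=0$.

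The extended sequences satisfy \eqref{eq:J} on $\Z$, and $(z_n)$ is nondecreasing. Since $u_n=y-a$ for $-K\le n<0$ and $c_n\le y$, we have
\[
\begin{aligned}
g_n&=0&&(n<n_0),&\qquad g_n&=a&&(n_0\le n<0),\\
g_n&\le E_nz_{n+1}+a&&(0\le n<K),&\qquad g_n&=E_ns_n&&(n\ge K).
\end{aligned}
\]
For $0\le n<K$, we also have $0\le z_{n+1}\le s_n$, because $z_{n+1-K}\le0$. So the second alternative of Lemma~\ref{lem:loop} holds, with $e_n=\norm a$ for the $KL$ indices $n_0\le n<K$ and $e_n=0$ otherwise. Using $1/L\le K\kappa\theta$, we obtain
\begin{equation}\label{eq:T0}
T_0\le\frac{KL\,(2R/L)^p}{(1-\rho)^p}\le C_0\,\theta^{p-1}R^p .
\end{equation}

\paragraph{Step 2: restarting}
Let $t\ge0$ and $N=(t+1)K$. The sequence $(x_{N+n})_{n\ge0}$ is a trajectory of the same network, with residuals $c_k'=E_kz_N+c_k-z_N$ for $0\le k<K$. For $n=tK+k$, we have $0\le z_N-z_{n+1}\le\Delta_t$, and \eqref{eq:scalar} gives $u_n-z_{n+1}\le\Delta_t/(h\lambda_-)$. Thus
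\[
c_k'=(u_n-z_{n+1})+(E_k-I)(z_N-z_{n+1})
\le\frac{\Delta_t}{h\lambda_-}+\big(E_k(z_N-z_{n+1})\big)_+ .
\]
By \eqref{eq:max}, the value of $R$ for the restarted trajectory is at most $(1/(h\lambda_-)+\rho)\norm{\Delta_t}\le\norm{\Delta_t}/\theta$. Applying \eqref{eq:T0} to it gives $T_{t+1}\le C_0\norm{\Delta_t}^p/\theta$. Hence
\begin{equation}\label{eq:tail}
T_t=\norm{\Delta_t}^p+T_{t+1}\le\Gamma\norm{\Delta_t}^p,\qquad\Gamma:=2C_0/\theta .
\end{equation}

\paragraph{Step 3: summation}
By \eqref{eq:tail}, $T_{t+1}\le(1-1/\Gamma)T_t$, so $T_t\le e^{-t/\Gamma}T_0$. If $T_t>0$, the concavity of $s\mapsto s^{1/p}$ and \eqref{eq:tail} give
\[
T_t^{1/p}-T_{t+1}^{1/p}\ge\tfrac1p\,T_t^{1/p-1}\norm{\Delta_t}^p\ge\tfrac1p\,\Gamma^{1/p-1}\norm{\Delta_t}.
\]
The inequality between the outer terms also holds if $T_t=0$. Summing it and using \eqref{eq:T0},
\[
\sum_{j\ge t}\norm{\Delta_j}\le p\,\Gamma^{1-1/p}T_t^{1/p}
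\le2pC_0R\,e^{-t/(p\Gamma)}=CR\,e^{-\theta t/C}.
\]
Since $(z_n)$ is nondecreasing, it converges, and \eqref{eq:bound} and \eqref{eq:rate} follow. \qed

\subsection{Proof of Theorem \ref{thm:main} under \Hyp{p}, for other activations}

Here $r_k=\norm{E_k}_p$. Set $z_n=u_n=0$ for $n<0$. Then $g_n=0$ for $n<0$, $g_n=E_ns_n+c_n$ for $0\le n<K$, and $g_n=E_ns_n$ for $n\ge K$. Lemma~\ref{lem:loop} shows that $s_n\to0$. To deduce boundedness, we distinguish two cases. They suffice, since $\sigma\equiv0$ is trivial, and $\sigma\le0$ reduces to $\sigma\ge0$ on replacing $x_n$, $b_n$ and $\sigma(s)$ by $-x_n$, $-b_n$ and $-\sigma(-s)$.

\paragraph{Case 1: $\sigma$ takes both signs}
Choose $\tau,\varepsilon>0$ such that $\phi_k^{(i)}(\tau)\ge\varepsilon$ and $\phi_k^{(i)}(-\tau)\le-\varepsilon$ for all $k$ and $i$. For all large $t$, we have $\norm{\Delta_t}<\varepsilon$. Fix such a $t$, let $n$ range over $tK\le n<(t+1)K$, and put $v:=\max_n|u_n|$.

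If $z_{n+1}^{(i)}>v^{(i)}+\tau$ for all these $n$, then \eqref{eq:scalar} gives $\Delta_t^{(i)}\le-K\varepsilon$, which is impossible. So one of these states is at most $v^{(i)}+\tau$. Each state lies between the preceding state and the input, so $z_{(t+1)K}^{(i)}\le v^{(i)}+\tau$ as well. Hence $z_{tK}^{(i)}\le v^{(i)}+\tau+\varepsilon$, and this bound propagates in the same way through the whole period. The lower bound is symmetric, so $|z_{n+1}|\le v+(\tau+\varepsilon)\one$. With $\mu:=\max_n\norm{z_{n+1}}$, inequality \eqref{eq:max} and Minkowski's inequality give
\[
\mu\le\norm v+(\tau+\varepsilon)M^{1/p}
\le\rho\mu+\Big(\sum\nolimits_k\norm{c_k}^p\Big)^{1/p}+(\tau+\varepsilon)M^{1/p}.
\]
This bounds $\mu$ independently of $t$.

\paragraph{Case 2: $\sigma\ge0$ and $\sigma\not\equiv0$}
Now $(z_n)$ is nondecreasing and $\sigma$ vanishes on $(-\infty,0]$. Put
\[
f(z):=\max\nolimits_k(E_kz+c_k),\qquad w_n:=z_n-f(z_n).
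\]
By \eqref{eq:max}, $\norm{f(z)-f(z')}\le\rho\norm{z-z'}$. We first show that there is $\delta>0$ such that, for all $n\ge0$ and all $i$,
\begin{equation}\label{eq:slack}
\norm{z_{n+1}-z_n}\le\delta,\qquad w_n^{(i)}\ge-\delta,\qquad
z_{n+1}^{(i)}>z_n^{(i)}\ \Longrightarrow\ w_n^{(i)}<\delta .
\end{equation}
The first property holds because $0\le z_{n+1}-z_n\le s_n\to0$. For the second, choose $\tau$ such that all the $\phi_k^{(i)}(\tau)$ are positive. By \eqref{eq:scalar}, $u_n-z_{n+1}\le\tau\one$ for large $n$. Given such an $n$ and a residue $k$, take $n'\equiv k$ with $n\le n'<n+K$. Then
\[
E_kz_n+c_k-z_n=(u_{n'}-z_{n'+1})+(I-E_k)(z_{n'+1}-z_n)\le(\tau+2\norm{s_{n+K-1}})\one ,
\]
so $w_n$ is bounded below. For the third property, if coordinate $i$ increases at step $n$, then
\[
z_n^{(i)}<z_{n+1}^{(i)}<u_n^{(i)}\le f^{(i)}(z_{n+1})\le f^{(i)}(z_n)+\delta .
\]

We finish by an induction on the number of moving coordinates, adapted from the oscillation inequality for reflection problems \citep{bernard1991,williams1998}. Define
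\[
B_0:=0,\qquad B_j:=B_{j-1}+\delta+M^{1/p}(B_{j-1}+2\delta)/(1-\rho).
\]
We claim that $\norm{z_n-z_m}\le B_j$ whenever $0\le m\le n$ and the support $S$ of $z_n-z_m$ has at most $j$ elements. The case $j=0$ is clear, and the case $j=M$ is the desired bound.

Assume the claim for $j-1$. By monotonicity, only coordinates in $S$ move between $m$ and $n$. Let $l$ be the first index in $[m,n]$ at which $w_l^{(i)}\ge B_{j-1}+\delta$ for some $i\in S$, and let $l=n$ if there is none.

If $l<n$, this coordinate $i$ is constant from $l$ to $n$. Otherwise, let $l'\in[l,n)$ be the first step at which it increases. The induction hypothesis gives $\norm{z_{l'}-z_l}\le B_{j-1}$. Since $z_{l'}^{(i)}=z_l^{(i)}$, we get $w_{l'}^{(i)}\ge w_l^{(i)}-\rho B_{j-1}\ge\delta$, contradicting \eqref{eq:slack}. Hence $\norm{z_n-z_l}\le B_{j-1}$ in all cases.

If $l>m$, then for every $i\in S$,
\[
0\le z_{l-1}^{(i)}-z_m^{(i)}
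=f^{(i)}(z_{l-1})-f^{(i)}(z_m)+w_{l-1}^{(i)}-w_m^{(i)}
\le|f^{(i)}(z_{l-1})-f^{(i)}(z_m)|+B_{j-1}+2\delta .
\]
Taking norms gives $\norm{z_{l-1}-z_m}\le M^{1/p}(B_{j-1}+2\delta)/(1-\rho)$. Together with $\norm{z_l-z_{l-1}}\le\delta$, this proves the claim. \qed

\section{Details on sharpness and examples}

\subsection{Proof of Theorem \ref{thm:sharp} and Corollary \ref{cor:ball}}\label{app:sharp}

A bounded ReLU trajectory starting at $x_0=0$ increases to a limit $v\ge0$, and its increments tend to zero. Therefore
\begin{equation}\label{eq:obstruction}
Wv+b\le0\quad\text{for every cluster point $(W,b)$ of the sequence $(W_n,b_n)$.}
\end{equation}

\paragraph{Part (a)}
Decreasing the $\gamma_k$ by a common factor, we may assume that $\sum_k\gamma_k^p=1$. Assign distinct coordinates $i(k)$ to the indices $k$ with $\gamma_k>0$; the sums below run over these indices. With $\mathbf e_i$ the canonical basis, the vector $q:=\sum_k\gamma_k^{p-1}\mathbf e_{i(k)}$ has dual norm $1$. Put $E_k:=\gamma_k\mathbf e_{i(k)}q^\top$ if $\gamma_k>0$, and $E_k:=0$ otherwise. Take $W_k=E_k-I$ and $b_k=\one$.

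Since $\norm{E_k}_p=\gamma_k\le1$, Lemma~\ref{lem:exist} shows that the layers are uniquely solvable for all $h$. If the trajectory from $0$ were bounded, \eqref{eq:obstruction} would give $v^{(i(k))}\ge\gamma_kq^\top v+1$. Multiplying by $\gamma_k^{p-1}$ and summing gives $q^\top v\ge q^\top v+\sum_k\gamma_k^{p-1}$, which is absurd.

\paragraph{Part (b)}
Choose a sequence $(W_n)$ in $\{W^\#:W\in\mathcal W\}\subset\mathcal W$ that has every element of this subset as a cluster point, and take $b_n=\one$. If $h\sup_{W\in\mathcal W}\norm W_\infty<1$, the layers are uniquely solvable by contraction. Suppose that the trajectory from $0$ is bounded for one such $h$. By \eqref{eq:obstruction}, there is $v\ge0$ such that
\[
w^{(i,i)}v^{(i)}+\sum_{j\ne i}(w^{(i,j)})_+\,v^{(j)}\le-1\qquad\text{for all $W\in\mathcal W$ and all $i$.}
\]
In particular $v^{(i)}>0$ and $-w^{(i,i)}\ge1/v^{(i)}$. Take $D=\diag(v)$, and for each $W\in\mathcal W$ take $\Lambda=\diag(-w^{(i,i)})$. Then $\Lambda^{-1}$ and $E=I+\Lambda^{-1}D^{-1}WD$ are bounded over $\mathcal W$. The gain of $E$ for $p=\infty$ is
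\[
\max_i\sum_{j\ne i}\frac{(w^{(i,j)})_+\,v^{(j)}}{|w^{(i,i)}|\,v^{(i)}}
\le\max_i\Big(1-\frac1{|w^{(i,i)}|\,v^{(i)}}\Big).
\]
Since $\mathcal W$ is bounded, this stays below some $\rho<1$. So \Hyp{\infty} holds for every sequence in $\mathcal W$ with bounded biases.

\paragraph{Part (c)}
We follow the copositivity argument of \citet{hahnloser2003}. Let $\mu$ be the maximum of $v^\top W_0v$ over $v\ge0$ with $\norm v_2=1$. If $\mu<0$, all these $v$ satisfy
\[
\norm{(I+W_0/\lambda)v}_2^2\le1+2\mu/\lambda+\norm{W_0}_2^2/\lambda^2<1
\]
for large $\lambda$. Then \Hyp{2} holds with $D=I$ and $\Lambda_0=\lambda I$.

If $\mu\ge0$, let $v$ be a maximizer. It also maximizes the quadratic form of $W_0-\mu I$ on the nonnegative orthant. Hence $W_0v\le\mu v$, with equality on the support of $v$. For $b_0=v$, this gives $\relu(tW_0v+b_0)=(t\mu+1)v$ for all $t\ge0$. If $h\norm{W_0}_2<1$, the layers are uniquely solvable, and the trajectory from $0$ is $x_n=t_nv$ with $t_{n+1}=(t_n+h)/(1-h\mu)\ge t_n+h$. \qed

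\paragraph{Corollary \ref{cor:ball}}
Take $D=I$ and $\Lambda_k=\lambda I$, so that $\norm{E_k}_p\le r/\lambda$, and let $m=\min(K,M)$. Suppose that $r<\lambda m^{-1/p}$. If $m=K$, then \Hyp{p} holds. If $m=M$, then \Hyp{\infty} holds, because $\norm{E_k}_\infty\le M^{1/p}\norm{E_k}_p$.

If $r\ge\lambda m^{-1/p}$, apply part (a) with $m$ of the $\gamma_k$ equal to $m^{-1/p}$ and the others zero. Then multiply the weights and biases by $\lambda$, which for ReLU only rescales $h$. \qed

\subsection{Proof of Proposition \ref{prop:schedule}}\label{app:schedule}

Let $Z$ be the $m\times m$ matrix with entries $1/(i-j)$ off the diagonal and $0$ on it. Hilbert's inequality states that $\norm Z_2\le\pi$ \citep{hardy1952}. The partial sums of its rows grow logarithmically, which is the mechanism of Menshov's classical examples for orthogonal series. Write $H_j=1+\frac12+\dots+\frac1j$ and $H_0=0$, and choose $m$ such that $\varepsilon^3(H_m-1)\ge32\pi$.

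For $x=(\alpha,y,v)\in\R\times\R^m\times\R^m$, define
\[
E_0x:=\Big(0,\ \frac{\varepsilon\alpha}{\sqrt m}\one,\ \frac\varepsilon\pi Zy\Big),\qquad
E_1x:=\Big(\frac\varepsilon{\sqrt m}\one^\top v,\ 0,\ 0\Big).
\]
Both maps have spectral norm at most $\varepsilon$. Starting from $\lambda_1=1$, choose alternately integers $n_i$ for $i\le m$ and rates $\lambda_{i+1}\in(0,\lambda_i)$ for $i<m$ such that
\[
(1+\lambda_i)^{-n_i}\le\tfrac18,\qquad(1+\lambda_{i+1})^{-n_i}\ge\tfrac78 .
\]
The $n_i$ are increasing, and we let $N:=n_m$. Take $\Lambda_0=\diag(1,\lambda_1,\dots,\lambda_m,1,\dots,1)$ and $\Lambda_1=I$. The alternating network satisfies \Hyp{2}, because $2\varepsilon^2<1$.

Now let $h=1$. By \eqref{eq:Jrelu}, block $k$ maps $x$ to the unique $x'$ with $x'=x+\Theta_k(E_kx'-x)_+$. Call a state $x\ge0$ \emph{ready} if $\alpha>0$ and $y\le\frac14Y\one$, where $Y:=\varepsilon\alpha/\sqrt m$. Apply block $0$ repeatedly to a ready state. Then $\alpha$ does not change, and after $n$ steps
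\[
y_n^{(j)}=Y-(Y-y_0^{(j)})(1+\lambda_j)^{-n}.
\]
At $n=n_i$, this is at least $7Y/8$ for $j<i$ and at most $3Y/8$ for $j>i$. The vector $v_n$ is nonnegative and nondecreasing, and the corresponding entries of $\Theta_0$ equal $1/2$. Hence
\[
v_N^{(i)}\ge v_{n_i}^{(i)}\ge\frac\varepsilon{2\pi}(Zy_{n_i})^{(i)}
\ge\frac{\varepsilon Y}{16\pi}\,(7H_{i-1}-3H_{m-i}).
\]
Since $\sum_{i=1}^mH_{i-1}=\sum_{i=1}^mH_{m-i}=m(H_m-1)$, we get $\one^\top v_N\ge\varepsilon Ym(H_m-1)/(4\pi)$. Block $1$ then leaves $y$ and $v$ unchanged and replaces $\alpha$ by
\[
\alpha'\ge\frac\varepsilon{2\sqrt m}\one^\top v_N\ge\frac{\varepsilon^3(H_m-1)}{8\pi}\,\alpha\ge4\alpha .
\]
As $y_N\le Y\one$, the new state is ready again. Starting from $(1,0,0)$, the first coordinate is therefore at least $4^t$ after $t(N+1)$ layers. \qed

\end{document}
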